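# Causal Identification in Multi-Context Systems: A Complete Algorithm for Endogenous Contexts, and an Abel–Ruffini Theorem Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-specific causal graphs can identify effects that the union graph cannot. It has been open whether, in the presence of hidden confounders, they admit a complete identification theory like the do-calculus. We show that the answer depends on the *width*, the largest number of context variables in one confounded component (district) of a context-specific graph. At width one we give a sound and complete algorithm that returns rational formulas and runs in time polynomial in the graph size and the number of contexts. This covers every system with a single context variable, even an endogenous and confounded one. At width two there are identifiable effects that no formula in radicals expresses, and deciding non-identifiability is $\exists\mathbb R$-complete. We also show that the CSI-calculus of Tikka, Hyttinen and Karvanen is incomplete, and that no further rules with rational or radical output can complete it. For binary labeled DAGs with labels on observed variables and unrestricted hidden confounders, non-identifiability is $\mathrm{succ}\exists\mathbb R$-complete, and hence NEXP-hard.

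## 1 Introduction

Many systems switch between regimes, and a causal link present in one regime may be absent in another. Rabel, Günther, Runge and Gerhardus [1] describe such systems by one graph per context, where the context may be driven by the system itself. Their motivation is to know when causal knowledge can be carried from one context to another. They name effect estimation, hidden confounders and multiple context indicators as open directions. We study the identification problem in which all three meet.

**Example 1.1.** Let $R$ be a soil-moisture regime, $X$ irrigation and $Y$ yield, with $R\to X\to Y$. A hidden variable affects $Y$. It also affects $X$, but only when $R=1$. The mechanism of $Y$ is the same in both regimes.

(a) The union graph does not identify $P(y\mid \mathrm{do}(x))$.

(b) If $R$ is unconfounded, the effect equals $P(y\mid x,R=0)$. So it transfers from one regime to the whole population.

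(c) If $R$ and $Y$ share a hidden cause, the effect is not identifiable (§7).

Point (c) is a support problem in the hidden variables. The unconfounded mechanism of $X$ is seen only on those units that end up in context $R=0$. This obstructs transfer even though every combination of observed values has positive probability.

**Contributions.**

- We characterize the identifiable effects at width one and give an efficient complete algorithm (Theorem 4.2).
- We show that the width condition is sharp. At width two, an identifiable effect can be an algebraic function with Galois group $S_d$, for any $d\ge3$. At larger width this happens for generic distributions (Theorem 4.4).
- We determine the complexity of the general problem (Theorem 4.6).

## 2 Related Literature

Without contexts, identification was settled through the district factorization of Tian and Pearl [3] and the completeness theorems of Shpitser and Pearl [4] and Huang and Valtorta [5]. We use that factorization and adapt the hedges of [4]. Complete extensions exist for transportability [6] and for collections of experiments [7, 8]. In these, the index of the dataset is not caused by the system.

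Context-specific independence (CSI) [9] is commonly encoded by labeled DAGs (LDAGs) [10]. Tikka, Hyttinen and Karvanen [11] introduced a sound CSI-calculus and proved that non-identifiability is NP-hard. They asked whether a completeness theory is possible. Mokhtarian, Jamshidi, Etesami and Kiyavash [12] gave a complete algorithm when all context variables are observed roots, which is a special case of width one. Chen and Darwiche [13] give a sound algorithm for general CSI. Lee, Ghassami and Shpitser [14] give an algorithm for one confounded selector that triggers interventions. Causal discovery with endogenous contexts is treated in [1, 2].

Kivva, Novik and Kiyavash [15] recently showed that the do-calculus is incomplete when the input is a collection of marginal distributions. Their effect is found by solving a linear system, and it is rational outside a hypersurface. They mention the Abel–Ruffini theorem as an analogy. We show that this obstruction actually occurs, with one positive joint distribution as input and no assumption on ranks or hidden state spaces.

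Several of our tools have antecedents. Perturbing a hidden-variable model around an unconfounded distribution is an idea used by Evans [16]. The bound on hidden state spaces is that of Rosset, Gisin and Wolfe [17]. Our encoding of multiplication is in the spirit of von Staudt's constructions. For the real complexity classes we rely on [18, 19].

## 3 Causal Graphical Models

### 3.1 Multi-Context Models

There are finitely many observed variables, each with a finite state space of size at least two. They are divided into **context variables** and **ordinary variables**. A **context** $r$ is a joint value of all context variables, and $N$ is the number of contexts.

**Definition 3.1.** A **diagram** assigns to each context $r$ a set $\mathcal F_r$ of named **mechanisms**, one for each observed variable. A mechanism $m$ has a variable $V_m$, a set $\mathrm{Pa}(m)$ of ordinary parents, and a set of hidden parents. The same mechanism may belong to several contexts. We require:

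1. For each $r$, the graph $G_r$ given by the parent sets in $\mathcal F_r$ is acyclic.
2. There is a list $V_1,\dots,V_l$ of variables that includes all context variables, such that the choice of mechanism for $V_i$ and its observed parents involve only $V_1,\dots,V_{i-1}$.

Context variables act only by selecting mechanisms. The graph $G_r$ plays the role of the physical graph of [1]. For a single context variable, the two requirements correspond to strong regime-acyclicity. In particular, the union graph may have cycles.

An LDAG whose hidden variables are roots, and whose labels mention only observed variables, is a diagram. To see this, take one mechanism for each class of parent configurations that the labels identify.

Throughout, a set of mechanisms means a subset of some $\mathcal F_r$. We write $v_m$ for the value of $V_m$ in an assignment $v$.

**Definition 3.2.** A **model** consists of independent hidden variables $U$ with arbitrary state spaces, and a kernel $p_m$ for $V_m$ given the parents of $m$, for each mechanism $m$. Put
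$$Q[A](v)=\mathbb E\prod_{m\in A}p_m(v_m\mid v_{\mathrm{Pa}(m)},U).$$
The observed distribution is $P(v)=Q[\mathcal F_r](v)$, where $r$ is the context of $v$.

Let $X,Y$ be disjoint sets of observed variables, and let $\mathcal F_r^{-X}$ be $\mathcal F_r$ without the mechanisms of $X$. The **effect** $P(y\mid\mathrm{do}(x))$ is the sum of $Q[\mathcal F_r^{-X}](v)$ over all $v$ that agree with $x$ and $y$. It is **identifiable** if any two models with the same strictly positive $P$ give it the same value.

### 3.2 Induced Graphical Objects

Two mechanisms are linked if they share a hidden parent. This defines **connected** sets. The connected components of a set are its **districts**. A mechanism $m\in A$ is a **sink** of $A$ if $V_m$ is not an ordinary parent of any member of $A$. We call $m$ an ordinary or a context mechanism according to the type of $V_m$. Context mechanisms are always sinks. From the definition of $Q$,
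$$\sum_{v_m}Q[A]=Q[A-m]\quad(m\text{ a sink of }A),\qquad Q[A]=\prod_{D\text{ district of }A}Q[D].\tag{1}$$

**Definition 3.3.** The **width** of a diagram is the largest number of context mechanisms in a district of any $\mathcal F_r$.

**Definition 3.4.** Let $D$ be nonempty and connected. A **hedge over $D$** is a connected set $F\supseteq D$ whose ordinary sinks all lie in $D$. For $A\supseteq D$, the **hull** $H(D,A)$ is the union of all hedges over $D$ contained in $A$.

**Lemma 3.5.** The hull $F=H(D,A)$ is a hedge over $D$, and $H(F,A)=F$. It is obtained from $A$ by repeatedly deleting an ordinary sink outside $D$, or passing to the district containing $D$.

*Proof.* A union of hedges over $D$ is connected. Each of its sinks is a sink of one of those hedges, so the union is a hedge. A hedge over $F$ has its ordinary sinks in $F$. They are then sinks of $F$ and lie in $D$, so it is a hedge over $D$. This gives $H(F,A)=F$. Neither operation removes a member of a hedge contained in the current set. When neither changes the set, the set is a hedge. ∎

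The next definition is for width at most one. It records in which contexts a mechanism can be isolated.

**Definition 3.6.** Let $F$ be connected and contain a mechanism of the context variable $R$. Its **visible values** are
$$\mathrm{Vis}(F)=\{r_R:\ F\subseteq\mathcal F_r,\ H(F,\mathcal F_r)=F\}.$$
Fix a **reference value** $\rho_0(F)$ of $R$, chosen outside $\mathrm{Vis}(F)$ whenever possible.

A connected set $D$ of ordinary mechanisms is **recoverable** if, for some $r$ with $D\subseteq\mathcal F_r$, the hull $F=H(D,\mathcal F_r)$ satisfies one of the following:

(i) $F=D$;

(ii) $F$ contains a context mechanism $m$, every value of $V_m$ lies in $\mathrm{Vis}(F)$, and $H(D,F-m)=D$.

Case (i) transfers $Q[D]$ out of a single context. Case (ii) pools it over all values of a confounded context variable.

## 4 Identification of Causal Effects

### 4.1 Width One

A **term** $[A,\rho]$ consists of a set $A\subseteq\mathcal F_r^{-X}$ and values $\rho$ for the context variables that have a mechanism in $A$. It denotes $Q[A]$, evaluated at $\rho$ and at the ordinary coordinates of $x,y$, and summed over the remaining ordinary variables of $A$. In every term below, each ordinary parent is in $X$ or has a mechanism in $A$. By definition,
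$$P(y\mid\mathrm{do}(x))=\sum_{r\text{ agreeing with }x,y}[\mathcal F_r^{-X},r].$$

**Algorithm 4.1.** Apply the following rules to this sum and collect equal terms.

- *Prune.* Delete from $A$ any ordinary sink whose variable is not in $Y$.
- *Eliminate.* Suppose a fully pruned term has a district $F$ with context mechanism $m$, and $\rho_m=\rho_0(F)$. Replace it by $[A-m,\rho]-\sum_{\rho'}[A,\rho']$, where $\rho'$ ranges over the assignments that differ from $\rho$ exactly at $V_m$.

Both rules preserve the value of the sum, by (1). When neither applies, we have
$$P(y\mid\mathrm{do}(x))=\sum c_{A,\rho}\,[A,\rho]\tag{2}$$
with nonzero integer coefficients. Call a district $D$ of a term **good** if it consists of ordinary mechanisms and is recoverable, or if it has a context mechanism $m$ with $\rho_m\in\mathrm{Vis}(D)$.

**Theorem 4.2.** In a diagram of width at most one, $P(y\mid\mathrm{do}(x))$ is identifiable if and only if every district of every term in (2) is good. In that case the effect is obtained from $P$ by sums, differences, products and quotients with positive denominators. The criterion is decidable in time polynomial in $N$ and the numbers of observed and hidden variables.

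**Remark 4.3 (transfer to unobserved contexts).** Suppose $X$ contains a context variable $R$ that has one mechanism and no parents. Suppose only the distributions $P(\,\cdot\mid R=\rho)$ for certain values $\rho$ are given. Restrict $r$ in Definition 3.6 to the corresponding contexts. The theorem and its proof then hold unchanged.

### 4.2 Width Two and Beyond

A **formula in radicals** is a finite expression in the entries of $P$ and arbitrary constants. It may use field operations, $n$-th roots and case distinctions by sign.

**Theorem 4.4.** Let $d\ge3$.

(a) There is a diagram of width two with an identifiable effect that, along a rationally parametrized curve of positive observed distributions, is algebraic of degree $d$ with Galois group $S_d$.

(b) There is a diagram whose positive observed distributions are in birational correspondence with a subset of some $\mathbb R^n$ with nonempty interior, and which has an identifiable effect of degree $d$ with Galois group $S_d$ over $\mathbb C(\xi_1,\dots,\xi_n)$.

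For $d\ge5$, neither effect is given by a formula in radicals. In (b), no such formula is valid on any nonempty open set of distributions of the diagram.

**Corollary 4.5.** There is an LDAG, with all observed and hidden variables binary, that has an identifiable interventional distribution with no formula in radicals. Hence the CSI-calculus [11] is incomplete, and so is every sound extension whose outputs are formulas in radicals.

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. Its succinct version satisfies $\mathrm{NEXP}\subseteq\mathrm{succ}\exists\mathbb R\subseteq\mathrm{EXPSPACE}$ [18].

**Theorem 4.6.** Deciding that an effect is not identifiable is

(a) $\exists\mathbb R$-complete for diagrams of width two, listed context by context, with at most 13 observed variables, at most 4 hidden variables and binary ordinary variables;

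(b) $\mathrm{succ}\exists\mathbb R$-complete for LDAGs with binary observed variables and hidden roots of unrestricted state space, whose labels are lists of partial assignments to observed parents.

**The proof idea.** For Theorem 4.2, we perturb a district that is not good. We then use larger hedges to cancel the perturbation in the observed distribution. Möbius inversion does this in all contexts at once.

The negative results rest on the following identity for binary $B$ and $C$ and any event $E$:
$$P(C=1,E)-P(B=1,E)=P(C=1,B=0,E)-P(C=0,B=1,E).$$
A treatment that is randomized only where $B\neq C$ reveals the difference on the left, without revealing either term. We use such differences to make identification solve prescribed polynomial systems.

## 5 Proof of Completeness

In this section the width is at most one.

### 5.1 Good Districts Are Identified

**Lemma 5.1.** If $D$ is a good district of $[A,\rho]$, then $Q[D]$, evaluated at $\rho$, has a formula of the kind stated in Theorem 4.2.

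*Proof.* Fix $r$ and extend $V_1,\dots,V_l$ to a topological order of $G_r$. For $A\subseteq\mathcal F_r$, let $A_i$ be the part of $A$ that belongs to the first $i$ variables. Call $A$ *known in $r$* if we have formulas for $Q[A]$ and $Q[A_1],\dots,Q[A_l]$ at all $v$ with context $r$. We then have formulas for every $Q[A_i]$, since for $i\ge l$ the set $A_i$ arises from $A$ by deleting ordinary sinks.

The set $\mathcal F_r$ is known in $r$, because $Q[(\mathcal F_r)_i](v)=P(v_1,\dots,v_i)$ for $i\le l$. By (1), deleting an ordinary sink preserves being known. So does passing to a district $D$, since (1) gives
$$Q[D_i]=\prod_{j\le i:\ D_j\ne D_{j-1}}\frac{Q[A_j]}{Q[A_{j-1}]}.$$
Every denominator is at least $P(v)>0$. By Lemma 3.5, every hull in $\mathcal F_r$ is known in $r$.

Suppose $D$ has a context mechanism $m$. Then $Q[D]$ depends on no context coordinate other than $v_m$. So it has a formula whenever $v_m\in\mathrm{Vis}(D)$.

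Now let $D$ be recoverable. Case (i) is immediate. In case (ii), we have formulas for $Q[F]$ and $Q[F_1],\dots,Q[F_l]$ at every value of $V_m$. Sum over $v_m$ in those that contain $m$. This shows that $F-m$ is known in $r$. Hence so is $H(D,F-m)=D$. ∎

### 5.2 Perturbations

Let $\pi=(\pi_m)$ be a model with strictly positive kernels that ignore all hidden variables. Write $\pi_A=\prod_{m\in A}\pi_m$ and $E_mh=\sum_{v_m}\pi_mh$. Call a function $h$ **admissible for $F$** if it depends only on the variables of $F$ and their ordinary parents, and $E_mh=0$ for every sink $m$ of $F$.

**Lemma 5.2.** Consider a family of connected sets $F$ that all contain one common mechanism, and an admissible $h_F$ for each. For small $\varepsilon>0$ there is a model with strictly positive kernels in which, for all $A$,
$$Q[A]=\pi_A\Big(1+\varepsilon\sum_{F\subseteq A}h_F\Big).$$

*Proof.* Expand $h_F$ in indicators of assignments $a$ to the variables of $F$ and their parents. Apply $\prod(1-E_m)$, the product over the sinks of $F$. This fixes $h_F$ and turns the indicator of $a$ into
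$$\mathbf 1[v_{\mathrm{Pa}(F)}=a_{\mathrm{Pa}(F)}]\prod_{m\text{ sink}}\big(\mathbf 1[v_m=a_m]-\pi_m(a)\big).$$
Up to the nonzero constant $\prod_{m\text{ not a sink}}(1-\pi_m(a))$, this equals $\prod_{m\in F}\phi_m$, where
$$\phi_m=\mathbf 1[v_{\mathrm{Pa}(m)}=a_{\mathrm{Pa}(m)}]\big(\mathbf 1[v_m=a_m]-\pi_m(a)\big),\qquad E_m\phi_m=0.$$
So each $h_F$ is a finite sum of products $\prod_{m\in F}\phi_{t,m}$ with $E_m\phi_{t,m}=0$. Let $t$ index all these products, for all $F$, and let $F_t$ be the set that belongs to $t$.

For each $t$, choose a spanning tree of $F_t$. Give each tree edge an independent uniform sign, stored in a hidden variable that its endpoints share. Let $s_{t,m}$ be the product of the signs at $m$ in tree $t$. Define
$$p_m=\pi_m\Big(1+\sum_{t:\,m\in F_t}\varepsilon^{1/|F_t|}s_{t,m}\phi_{t,m}\Big).$$
For small $\varepsilon$ these are strictly positive kernels with the permitted parents.

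Expand $\prod_{m\in A}p_m$, so that each $m$ chooses either $1$ or an index $t$. The expectation vanishes unless every sign occurs twice or not at all. Hence each $t$ is chosen by all of $F_t$ or by no mechanism. Since the sets $F_t$ share a mechanism, at most one $t$ is chosen. The formula follows. ∎

Fix a nonempty connected set $D$. For a hedge $F$ over $D$, define
$$\Lambda_F=\begin{cases}1&\text{if }F=D,\\[2pt] \mathbf 1[v_m=\rho_0(F)]/\pi_m(v)&\text{if }F\setminus D\text{ has a context mechanism }m\text{ and }H(D,F-m)=D,\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Lemma 5.3.** Let $g$ be a function of the variables of $D$ and their ordinary parents, with $\sum_{v_m}g=0$ for every sink $m$ of $D$. Assume one of the following:

(a) $D$ has a context mechanism $m$, and $g=0$ whenever $v_m\in\mathrm{Vis}(D)$;

(b) $D$ consists of ordinary mechanisms and is not recoverable.

Then for small $\varepsilon>0$ there is a model with the same observed distribution as $\pi$, in which
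$$Q[A]=\pi_A+\varepsilon\,g\,\pi_{A\setminus D}\,\Lambda_{H(D,A)}\quad(A\supseteq D),\qquad Q[A]=\pi_A\quad(A\not\supseteq D).\tag{3}$$

*Proof.* Define $\lambda_F$ recursively by $\Lambda_F=\sum_{F'\subseteq F}\lambda_{F'}$, where $F$ and $F'$ are hedges over $D$. We claim that $h_F=\lambda_Fg/\pi_D$ is admissible for $F$. It depends only on the permitted variables. Let $m$ be a sink of $F$.

If $m\in D$, then neither $\lambda_F$ nor $\pi_{D-m}$ depends on $v_m$. So $E_mh_F=0$ by the assumption on $g$.

If $m\notin D$, then $m$ is a context mechanism. By the width assumption it is the only one in $F$. For every hedge $F\ni m$,
$$E_m\Lambda_F=\mathbf 1[H(D,F-m)=D]=\Lambda_{H(D,F-m)}=\sum_{F'\subseteq F-m}\lambda_{F'}.$$
The summands on the right are constants. Therefore $\sum_{m\in F'\subseteq F}E_m\lambda_{F'}=0$ for every hedge $F\ni m$. Induction on $|F|$ gives $E_m\lambda_F=0$. Since $g/\pi_D$ does not depend on $v_m$, the claim follows.

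Lemma 5.2 now gives (3), because the hedges in $A$ are exactly the hedges in $H(D,A)$.

It remains to show that $P$ is unchanged. Let $D\subseteq\mathcal F_r$ and $F=H(D,\mathcal F_r)$. We need $g\Lambda_F=0$ at every $v$ with context $r$.

In case (a), $\Lambda_F\neq0$ forces $F=D$. Then $v_m\in\mathrm{Vis}(D)$, so $g=0$.

In case (b), $F\ne D$, so only the second line in the definition of $\Lambda_F$ matters. If that line applies, some value of $V_m$ is not visible for $F$, since $D$ is not recoverable. Thus $\rho_0(F)\notin\mathrm{Vis}(F)$. But $v_m\in\mathrm{Vis}(F)$, because $H(F,\mathcal F_r)=F$. Hence $\Lambda_F(v)=0$. ∎

### 5.3 Proof of Theorem 4.2

*Running time.* Pruning keeps exactly the ancestors, within $A$, of $Y$ and of the context mechanisms. So every pruned set that occurs is determined by a context and a subset of the context variables. There are at most $N^2$ such sets and at most $N^3$ terms.

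Order the terms lexicographically by the number of context mechanisms and then by the number of reference values they carry. Elimination produces only smaller terms. Processing the terms in decreasing order handles each at most once. Each step multiplies the sum of the absolute coefficients by at most $N$, so the coefficients have polynomially many bits. Hulls are computed by Lemma 3.5.

*Sufficiency* follows from (1) and Lemma 5.1.

*Necessity.* Call a term of (2) bad if one of its districts is not good. Suppose that the effect is identifiable and that bad terms exist. By Lemma 5.1, the part $\Theta$ of (2) formed by the bad terms is also identifiable.

Choose a bad term $[A,\rho]$ with $A$ maximal under inclusion, and a district $D$ of it that is not good. Fix an assignment $v^*$ that agrees with $\rho$ and with the ordinary coordinates of $x,y$. For each $m\in A$, choose a value $v^\circ_m\neq v^*_m$. If $m$ is a context mechanism, take the reference value of its district in $A$. This is possible because no term of (2) carries a reference value. Put
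$$g_m=\mathbf 1[v_{\mathrm{Pa}(m)}=v^*_{\mathrm{Pa}(m)}]\big(\mathbf 1[v_m=v_m^*]-\mathbf 1[v_m=v_m^\circ]\big),\qquad g=\prod_{m\in D}g_m.$$

Lemma 5.3 applies to $g$. Indeed, if $D$ has a context mechanism $m$, then $v_m^*\notin\mathrm{Vis}(D)$, and so also $\rho_0(D)\notin\mathrm{Vis}(D)$. Since $\Theta$ is identifiable, (3) gives
$$\sum_{[A',\rho']\text{ bad},\ A'\supseteq D}c_{A',\rho'}\sum_v g\,\pi_{A'\setminus D}\,\Lambda_{H(D,A')}=0\qquad\text{for every }\pi.\tag{4}$$
Here the inner sum is the one that defines $[A',\rho']$.

The summand for $A'$ is a polynomial in the kernels $\pi_m$ with $m\in A'\setminus D$, and it involves no other kernel. For every $m\in A\setminus D$, differentiate (4) with respect to $\pi_m$ in the direction $g_m$. This direction preserves normalization.

All summands with $A'\not\supseteq A$ vanish. By maximality, only those with $A'=A$ remain. For them $H(D,A)=D$, since $D$ is a district. Thus
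$$\sum_{\rho':\ [A,\rho']\text{ bad}}c_{A,\rho'}\sum_v\prod_{m\in A}g_m=0.$$

Since $A$ is pruned, every summed variable is a parent of a member of $A$. The product therefore forces it to take its value in $v^*$. No $\rho'$ carries a reference value, so the product also forces $\rho'=\rho$. The left side equals $c_{A,\rho}\neq0$, a contradiction. ∎

## 6 Proofs Beyond Width One

### 6.1 From Polynomial Systems to Diagrams

**Definition 6.1.** A **system** $\Sigma$ has an integer $k\ge1$, finite sets $\mathcal C_0\ni1$ and $\mathcal C_1,\dots,\mathcal C_k$, and finite sets $\mathcal I_1,\dots,\mathcal I_k$ that each contain $0$. For $j=1,\dots,q$ it has a subset $f_j\subseteq\prod_{i\ge0}\mathcal C_i$ and a tuple $a(j)\in\prod_{i\ge1}\mathcal I_i$.

A **point** $(y,w)$ consists of a vector $w\in\mathbb R^{\mathcal C_0}$ with sum zero, and vectors $y_{i,a}\in\mathbb R_{>0}^{\mathcal C_i}$ for $i\ge1$ and $a\in\mathcal I_i$, where each $y_{i,0}$ has sum one. Its **observations** are
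$$o_j(y,w)=\sum_{c\in f_j}w_{c_0}\prod_{i=1}^k y_{i,a_i(j)}(c_i).$$
The **base point** has $w=0$ and every $y_{i,a}$ equal to the uniform distribution. The system is **determined** if points with equal observations have equal $w_1$.

We build a diagram $\mathcal G_\Sigma$. The variables $C_i$ and $I_i$ take values in $\mathcal C_i$ and $\mathcal I_i$, and are omitted if there is only one value. The variable $J$ takes the values $1,\dots,q$ and at least one further, *idle*, value. All other observed variables are binary. The hidden variables are $U_0,\dots,U_k$.

| Variable | Observed parents | Hidden parents | Hidden parents are absent when |
|---|---|---|---|
| $J,\ Z,\ I_1,\dots,I_k$ | none | none | |
| $C_i$ $(0\le i\le k)$ | $Z$ | $U_i$ | $Z=0$ |
| $M$ | $J,Z$ | $U_1,\dots,U_k$ | $Z=1$ or $J$ is idle |
| $B$ | $J$ | $U_0,\dots,U_k$ | $J$ is idle |
| $X$ | all of the above | $U_0,\dots,U_k$ | the stratum is randomized |
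| $S_i$ $(1\le i\le k)$ | $I_i,X,S_1,\dots,S_{i-1}$ | $U_i$ | never |
| $T$ | $X,S_1,\dots,S_k$ | $U_0$ | never |

The context variables are those before $X$. A joint value of them is called a **stratum**. Each variable has one mechanism for each joint value of the context variables among its parents. The **randomized** strata are those with

- $J=j$, $I=a(j)$, $Z=1$ and $B\neq\mathbf 1[C\in f_j]$; or
- $J=j$, $I=a(j)$, $Z=0$ and $B\ne M$; or
- $J$ idle, $I=0$ and $Z=0$.

If $\mathcal C_1,\dots,\mathcal C_k$ are singletons, then $\mathcal G_\Sigma$ has width two. The effect of interest is
$$\theta=P\big(C_0=1,T=1\mid\mathrm{do}(Z=X=S_1=\dots=S_k=1)\big).$$

We also use a variant $\mathcal G^+_\Sigma$, in which $X,S_1,\dots,S_k$ are context variables too. In it, each variable in the sequence $X,S_1,\dots,S_k,T$ loses its hidden parents once an earlier one is $0$. Every model of $\mathcal G^+_\Sigma$ is a model of $\mathcal G_\Sigma$.

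Given a model with $P>0$, realize its kernels by independent private noises. Define these potential outcomes:

- $C_i^*$ is $C_i$ under $Z=1$.
- $M_j$ is $M$ under $J=j$ and $Z=0$, and $B_j$ is $B$ under $J=j$.
- $S_{i,a}$ is $S_i$ under $I_i=a$ and $X=S_1=\dots=S_{i-1}=1$.
- $T^*$ is $T$ with all its observed parents equal to $1$.

Let $p_i$ be the law of $C_i^*$, and put $s_i=P(S_{i,0}=1)$ and $\tau=P(T^*=1)$. The **point of the model** is
$$y_{i,a}(c)=P(C_i^*=c,\,S_{i,a}=1)/s_i,\qquad w_c=P(C_0^*=c,\,T^*=1)-\tau p_0(c).\tag{5}$$
Then $\theta=w_1+\tau p_0(1)$.

**Lemma 6.2.** The quantities $p_i$, $s_i$, $\tau$ and $o_j(y,w)$ are rational functions of $P$. In particular, $\theta$ is identifiable if $\Sigma$ is determined.

*Proof.* Let $K\in\{0,\dots,k+1\}$ count the leading ones of $(S_1,\dots,S_k,T)$. Let $K_a$ count those of $(S_{1,a_1},\dots,S_{k,a_k},T^*)$. Then $K=K_a$ on the event $\{X=1,I=a\}$. In a randomized stratum, $X$ is independent of $K_a$. So $P$ gives the law of $K_a$ conditional on such a stratum.

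The idle randomized strata are independent of $K_0$, so they give $s_i$ and $\tau$. The laws $p_i$ are observed when $Z=1$. The other randomized strata give
$$d_j(c,\kappa)=P\big(C^*=c,\ B_j\ne\mathbf 1[c\in f_j],\ K_{a(j)}=\kappa\big),$$
$$e_j(\mu,\kappa)=P\big(M_j=\mu,\ B_j\ne\mu,\ K_{a(j)}=\kappa\big).$$
Define
$$\Gamma_j(\kappa)=\sum_{c\in f_j}d_j(c,\kappa)-\sum_{c\notin f_j}d_j(c,\kappa)+e_j(0,\kappa)-e_j(1,\kappa).$$
Adding and subtracting $B_j$ shows that
$$\Gamma_j(\kappa)=\mathbb E\big[(\mathbf 1[C^*\in f_j]-M_j)\,\mathbf 1[K_{a(j)}=\kappa]\big].\tag{6}$$

The blocks $(C_0^*,T^*)$ and $(C_i^*,(S_{i,a})_a)$, $1\le i\le k$, are mutually independent. Moreover, $T^*$ is independent of $M_j$ and all $S_{i,a}$ jointly. Hence
$$\begin{aligned}(1-\tau)\Gamma_j(k+1)-\tau\Gamma_j(k)&=\mathbb E\Big[(\mathbf 1[C^*\in f_j]-M_j)(T^*-\tau)\prod_iS_{i,a_i(j)}\Big]\\&=o_j(y,w)\prod_i s_i.\end{aligned}\tag{7}$$
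This expresses $o_j$ through $P$. ∎

The converse says that, locally, $P$ reveals nothing more about the point. For a model of $\mathcal G^+_\Sigma$, let $\xi$ be the following list:

1. the free entries of the kernels of all mechanisms without hidden parents;
2. the free entries of $p_0,\dots,p_k$, and the numbers $s_1,\dots,s_k,\tau$;
3. all $d_j(c,\kappa)$ and $e_j(\mu,\kappa)$;
4. the numbers $P(X=1,K=\kappa\mid\sigma)$ for all non-randomized strata $\sigma$.

Let $\hat o_j(\xi)$ be the left side of (7) divided by $\prod_i s_i$. Let $\xi^*$ be the list of the model in which every kernel is uniform. Then $\hat o(\xi^*)=0$.

**Lemma 6.3.** For models of $\mathcal G_\Sigma^+$ with $P>0$, each of $P$ and $\xi$ is a rational function of the other. Suppose $\xi$ is near $\xi^*$, the point $(y,w)$ is near the base point, and $\hat o(\xi)=o(y,w)$. Then some model of $\mathcal G_\Sigma^+$ with $P>0$ has list $\xi$ and point $(y,w)$. Its hidden state spaces are finite and depend only on $\Sigma$.

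*Proof.* Items 1 and 4 are conditional probabilities of $P$. Items 2 and 3 are rational in $P$ by the preceding proof.

Conversely, the $p_i$ and $\sum_\kappa d_j$ give the law of $(C^*,B_j)$. The law of $B_j$ and $\sum_\kappa e_j$ then give the law of $(M_j,B_j)$. With item 1, this gives the law of the stratum. In each stratum, the list gives $P(X=1,K=\kappa\mid\sigma)$. The variables after the first zero in $X,S_1,\dots,S_k,T$ are governed by item 1. So $P$ is rational in $\xi$.

We construct the model in four steps, taking the kernels in item 1 from $\xi$. Every conditional probability defined below is continuous in $(\xi,y,w)$, and is uniform at $\xi^*$ and the base point. So all of them are valid and positive nearby.

*Step 1.* Let $U_0=(C_0^*,T^*)$, and let $U_i$ contain $(C_i^*,(S_{i,a})_a)$. Their laws are prescribed by the $p_i$ and (5), with the $S_{i,a}$ conditionally independent given $C_i^*$.

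*Step 2.* Let $M_j$ be a random function of $\min(K_{a(j)},k)$, with its randomness stored in $U_1$. Compute $\Gamma_j$ from $\xi$. Choose the $k+1$ conditional probabilities of $M_j=1$ so that (6) holds for each $\kappa<k$, and so that the sum of (6) over $\kappa\in\{k,k+1\}$ holds.

The second equality in (7) holds in the constructed model, and $\hat o_j(\xi)=o_j(y,w)$. So the two sides of (6) also agree in the combination with weights $-\tau$ at $\kappa=k$ and $1-\tau$ at $\kappa=k+1$. Therefore (6) holds for every $\kappa$.

*Step 3.* Fix $j$ and $\kappa$. We must choose the matrix
$$\beta(c,\mu)=P(B_j=1,\ C^*=c,\ M_j=\mu,\ K_{a(j)}=\kappa).$$
The values $d_j(\cdot,\kappa)$ prescribe its row sums, and the values $e_j(\cdot,\kappa)$ prescribe its column sums. The two totals agree precisely when (6) holds. Let $\beta(c,\mu)$ be the row sum times the column sum, divided by the total. This defines $B_j$ as a random function of $(C^*,M_j,K_{a(j)})$. All three are functions of the hidden variables.

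*Step 4.* In a non-randomized stratum $\sigma$ with $I=a$, let $X$ depend on $K_a$. When $K_a=\kappa$, let $X=1$ with probability equal to the entry in item 4 divided by $P(K_a=\kappa\mid\sigma)$. ∎

The coordinate $e_j(0,k+1)$ enters $\hat o_j$ affinely with a nonzero coefficient, and it enters no other $\hat o_{j'}$. Changing only these coordinates of $\xi^*$ gives the following.

**Corollary 6.4.** Every point near the base point is the point of a model in which $P>0$ is a fixed rational function of $o(y,w)$, and $\theta=w_1+1/(2|\mathcal C_0|)$.

### 6.2 Systems of Width Two

Let $L\subseteq\mathbb R^n$ be a subspace defined by integer linear equations. Let $\Psi\subseteq\mathbb R^n_{>0}$ be a group defined by equations between monomials, acting coordinatewise. Call $(L,\Psi)$ **rigid** if
$$w\in L,\quad\psi\in\Psi,\quad\psi w\in L\quad\Longrightarrow\quad\psi_1w_1=w_1.$$

**Lemma 6.5.** There is a system with $k=3$ and singletons $\mathcal C_1,\mathcal C_2,\mathcal C_3$ that has the following properties.

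(a) If $(L,\Psi)$ is rigid, the system is determined.

(b) Each $(x,w)\in\Psi\times L$ extends continuously to a point with the same $w_1$, and $(1,0)$ extends to the base point. On these points, each observation is either identically zero or a fixed coordinate of $xw$.

The index sets of the system have size linear in $n$ and the length of the equations, with integers written in unary.

*Proof.* Introduce auxiliary coordinates for negatives and copies, so that every linear equation reads $\ell(w)=0$ with $\ell$ a sum of distinct coordinates. Add one unused coordinate to absorb the condition that $w$ sums to zero. These coordinates form $\mathcal C_0$.

Introduce $\psi_0=1$ and auxiliary products, so that every monomial equation $e$ reads $\psi_a\psi_b=\psi_c$. Include the equation $\psi_0\psi_b=\psi_b$ for every $b$.

Write $x_a=y_{1,a}$, $x'_a=y_{2,a}$ and $u_e=y_{3,e}$. These are positive scalars, and they equal $1$ at index $0$. Take the observations
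$$x_iw_i\ \ (i\le n),\qquad \ell(w),\quad x_1\ell(w),\qquad x_ax'_bu_ew_1,\quad x_cu_ew_1,$$
for every $\ell$ and every $e=(a,b,c)$.

For (a), take two points with equal observations, and mark the second by tildes. If $w_1=0$, then $\tilde w_1=0$. If some $\ell(w)\ne0$, then $x_1=\tilde x_1$, and so $w_1=\tilde w_1$.

Otherwise both points satisfy all the linear equations, and the ratios $x_ax'_b/x_c$ agree. Put $\psi=x/\tilde x$ and $\psi'=x'/\tilde x'$. Then $\psi_a\psi'_b=\psi_c$ for each $e$. The equations $(0,b,b)$ give $\psi'=\psi$. So on the first $n$ coordinates we have $\psi\in\Psi$ and $\tilde w=\psi w$. Rigidity gives $\tilde w_1=w_1$.

For (b), fill in the auxiliary coordinates and put $x'=x$ and $u_e=x_1/x_c$. ∎

The resulting diagram $\mathcal G_\Sigma$ has width two, 13 observed variables and 4 hidden variables.

### 6.3 Non-Solvability by Radicals

We use the following standard fact. Suppose $P$ depends rationally on parameters that range over an open set, and a formula in radicals is valid there. Its intermediate values are semialgebraic. So on some ball they are all analytic and all case distinctions are constant. The output then lies in a radical extension of the field of rational functions, and its minimal polynomial has a solvable Galois group. For $d\ge5$, the group $S_d$ is not solvable.

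*Proof of Theorem 4.4(a).* Let
$$L=\{(\alpha,\ \beta,\ \alpha+\beta,\ \alpha-(d-1)\beta)\},\qquad\Psi=\{\psi:\ \psi_1^{d-1}\psi_2=1,\ \psi_3=1\}.$$

We show that this pair is rigid. Suppose $w$ and $\psi w$ lie in $L$ and have different first coordinates. They have the same $w_3$, the same $w_1^{d-1}w_2$, and the same signs of $w_1$ and $w_4$. Neither sign is zero, since $w_1=0$ or $w_4=0$ would determine $w_1$ from $w_3$.

On the segment joining the two vectors, the function $\alpha^{d-1}(w_3-\alpha)$ has derivative $-\alpha^{d-2}w_4\neq0$. Its values at the two ends are equal, which contradicts Rolle's theorem. So the pair is rigid, and $\theta$ is identifiable by Lemmas 6.5 and 6.2.

For $s$ near $1$, let $t=t(s)$ be the solution near $1$ of
$$t^{d-1}(2-t)=s.$$
It exists because the derivative of the left side at $t=1$ is $d-2\ne0$. Fix a small $\varepsilon>0$. Let $w\in L$ have $\alpha=\varepsilon t$ and $\beta=\varepsilon(2-t)$. Define $x$ by $xw=\varepsilon(1,s,2,2-d)$. Then $x\in\Psi$, and $x$ is near $1$.

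Lemma 6.5(b) and Corollary 6.4 give models in which $P$ is rational in $s$ and $\theta=\varepsilon t(s)+\text{const}$.

The polynomial $t^{d-1}(2-t)-s$ is irreducible over $\mathbb C(s)$. Its monodromy around $s=0$ is a $(d-1)$-cycle. Its monodromy around the other finite critical value is a transposition. A transitive group with a $(d-1)$-cycle is doubly transitive, and if it also contains a transposition it is $S_d$. ∎

*Proof of Theorem 4.4(b).* Take $k=2$ and $\mathcal I_1=\mathcal I_2=\{0\}$. Let $\mathcal C_0,\mathcal C_1,\mathcal C_2$ have $4$, $d$ and $2d$ elements. Write $y=y_{1,0}$, $z=y_{2,0}$ and $t=z_{2d}$. Since $y$ and $z$ sum to one, we may take the $2d+3$ observations
$$w_2,\qquad w_3,\qquad w_1+w_2t,\qquad w_2(z_i+t),\qquad w_2y_iz_i\qquad(1\le i\le d).$$

If $w_2=0$, they give $w_1$ directly. Otherwise they give $\alpha_i=z_i+t$ and $\beta_i=y_iz_i>0$, and
$$\sum_{i=1}^d\frac{\beta_i}{\alpha_i-t}=1,\qquad t<\min_i\alpha_i.\tag{8}$$
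The left side is strictly increasing on this range of $t$. So $t$ is determined, and with it all of $w$. Hence $\theta$ is identifiable in $\mathcal G_\Sigma^+$.

The observations depend on the $2d+3$ free coordinates $w_1,w_2,w_3,y_1,\dots,y_{d-1},z_1,\dots,z_d,t$. By (8), they are injective in these coordinates where $w_2\ne0$. By invariance of domain, the points near the base point with $w_2\ne0$ have an open set of observations. This set has $0$ in its closure. By Lemma 6.3, the lists $\xi$ that occur therefore contain a nonempty open set.

Now change coordinates birationally in three steps. First replace the $e_j(0,k+1)$ by the $\hat o_j$. Then replace the last $2d$ of these by $\alpha,\beta$. Finally, replace $\beta$ by the lower coefficients of
$$\prod_i(t-\alpha_i)+\sum_i\beta_i\prod_{i'\ne i}(t-\alpha_{i'}),$$
viewed as a polynomial in $t$. The last step is invertible by Lagrange interpolation.

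By (8), $t$ is a root of this polynomial. Its coefficients are independent coordinates, so it is the general monic polynomial of degree $d$. Its Galois group over $\mathbb C(\xi)$ is $S_d$. Finally, $\theta=\hat o_3-\hat o_1t+\tau p_0(1)$ generates the same field as $t$. ∎

*Proof of Corollary 4.5.* Use the last diagram with $d=8$, and add idle values until $J$ has 32 values. All observed state spaces now have sizes that are powers of two.

Replace each observed variable by a block of bits. Each bit has the parents and labels of its variable, and also the earlier bits of its block as parents. By the chain rule, this does not change the class of models. The only labels switch off hidden parents, so the result is an LDAG.

The whole distribution $P(C_0,T\mid\mathrm{do}(Z,X,S_1,S_2))$ is identifiable. If all four intervened variables are $1$, it is given by $w$, $\tau$ and $p_0$. Otherwise $C_0$ and $T$ are independent, with marginals given by $\xi$.

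In Lemma 6.3, each hidden variable has a fixed finite state space. It is therefore a function of a fixed number of independent biased bits. Replace it by these bits, each with the same children and labels. This restricts the class of models, so it preserves identifiability.

The lists attained still contain an open set. Lists of models whose bit laws and kernels are all strictly positive are dense in that set. They form a semialgebraic set, so they also contain an open set. Hence no formula in radicals is valid.

The rules of the CSI-calculus produce only sums, differences, products and quotients of observed probabilities, so they cannot derive this effect. ∎

### 6.4 Complexity

We use two published results.

- Real solvability of systems of equations $\zeta_a=1$, $\zeta_a+\zeta_b=\zeta_c$ and $\zeta_a\zeta_b=\zeta_c$ is $\exists\mathbb R$-hard. It is $\mathrm{succ}\exists\mathbb R$-hard when Boolean circuits compute each equation from its index [18, Lemma 6.3 and the proof of Lemma 6.4].
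- The class $\mathrm{succ}\exists\mathbb R$ equals nondeterministic exponential time on the real RAM [19, Lemma 2]. So it contains every problem that reduces in exponential time to the existential theory of the reals.

*Proof of Theorem 4.6.*

**Membership.** Let $n$ be the number of joint observed states. The vector formed by $P$ and the effect is the mean of a bounded function of any one hidden variable. By Carathéodory's theorem, that variable can be given at most $n+2$ states without changing the vector. Do this for each hidden variable in turn, as in [17].

The existence of two models with the same positive $P$ and different effects is then an existential sentence over the reals. It has polynomial size in (a) and exponential size in (b).

**Hardness in (a).** Start from a system of equations as above. Introduce a distinguished unknown $\zeta_1=1$, and rewrite each equation $\zeta_a=1$ as $\zeta_1\zeta_1=\zeta_a$. In each product, write the first factor as a difference of two fresh unknowns and expand. If the system is solvable, it now has a solution in which every first factor is positive.

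Let $L$ have the coordinates
$$p_a,\quad q_a,\quad p_a+q_a\qquad\text{for each unknown }\zeta_a,$$
$$p_1+q_a,\quad p_b+q_c\qquad\text{for each equation }\zeta_a\zeta_b=\zeta_c.$$
Impose $p_a+p_b=p_c$ for each equation $\zeta_a+\zeta_b=\zeta_c$. The first coordinate is $p_1$.

An element of $\Psi$ multiplies all $p_a$ by one factor $\lambda$ and all $q_a$ by $1/\lambda$. It fixes the coordinates $p_a+q_a$. For each product equation, it multiplies the two corresponding coordinates by a common factor of their own.

Suppose $(L,\Psi)$ is not rigid. Then there is a witness with $\lambda\neq1$ and $p_1\ne0$. From $\lambda p_a+q_a/\lambda=p_a+q_a$ we get $q_a=\lambda p_a$. Put $\zeta_a=p_a/p_1$. The addition equations hold. For each product equation, the common factor gives
$$0=(1+\lambda\zeta_a)(\lambda\zeta_b+\zeta_c)-(\lambda+\zeta_a)(\zeta_b+\lambda\zeta_c)=(1-\lambda^2)(\zeta_c-\zeta_a\zeta_b).$$
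So the system is solvable. Consequently, an unsolvable system gives a rigid pair, and $\theta$ is identifiable.

Conversely, take a solution with positive first factors. Put $p_a=\varepsilon\zeta_a$ and $q_a=\lambda p_a$. For each product equation, use the common factor $(\lambda+\zeta_a)/(1+\lambda\zeta_a)$. This gives $w\in L$ and $\psi\in\Psi$ with $\psi w\in L$.

Take $\varepsilon>0$ small and $\lambda\neq1$ near $1$. The points that extend $(\psi,w)$ and $(1,\psi w)$ are near the base point. They have equal observations and different $w_1$. By Corollary 6.4, $\theta$ is not identifiable. The diagram has polynomially many contexts, which proves (a).

**Hardness in (b).** Apply the same reduction to a system given by circuits. Each step replaces an unknown or an equation by a bounded number of new ones. So $f_j$ has bounded size, and $f_j$ and $a(j)$ are computable from $j$ in polynomial time.

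Encode $J$, the $I_i$ and $C_0$ as blocks of bits. Pad with unused states and repeated observations, and let the zero string be the idle value. There are polynomially many bits. Every label is now a short list, except the label of $X$, which a polynomial-size circuit recognizes.

Add one root bit for each gate of this circuit. Write down clauses stating that the gates are evaluated correctly and that the circuit accepts. Replace $X$ by one binary variable $X_h$ for each clause. Its parents are those of $X$ and the gate bits. Its hidden parents are absent exactly when its clause is true, which is a label with at most three partial assignments. The $S_i$ and $T$ have all $X_h$ as parents, and "$X=1$" now means that every $X_h$ equals $1$.

Each randomized stratum has an assignment of gate bits that randomizes all $X_h$. So Lemma 6.2 still holds, and unsolvable systems give identifiable effects.

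Conversely, convert a model of the old diagram as follows. Let the gate bits be fair coins. Give the old kernel of $X$ to the first $X_h$ whose clause fails, or to $X_1$ if no clause fails. In the latter case the stratum is randomized, so that kernel has no hidden parents. Let the other $X_h$ be fair coins. If all $X_h$ equal $1$, let $S$ and $T$ use their old kernels at $X=1$. Otherwise let them be fair coins.

The new observed distribution is positive and is a function of the old one, and $\theta$ is unchanged. So non-identifiability is preserved. ∎

## 7 Practical Examples

**Example 7.1 (Example 1.1 continued).** Write $X_0$ and $X_1$ for the two mechanisms of $X$. The sum (2) has a single term, with set $\{Y\}$.

If $R$ is unconfounded, the hull of $\{Y\}$ in context $0$ is $\{Y\}$ itself. This gives the formula in (b).

If $R$ is confounded with $Y$, the two hulls are $\{Y,R\}$ and $\{Y,R,X_1\}$. Each has only one visible value. So $\{Y\}$ is not recoverable, which proves (c).

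**Example 7.2 (transfer and pooling together).** Let $R\to X\to W\to Y$, with $R$ binary. Three separate hidden variables act as follows. The first confounds $R$ and $Y$. The second affects $Y$, and affects $X$ only when $R=0$. The third affects $W$, and affects $X$ only when $R=1$. The union graph does not identify the effect of $X$ on $Y$.

The sum (2) has a single term, with districts $\{W\}$ and $\{Y\}$. The first is recoverable from context $0$ by case (i) of Definition 3.6. The second has hull $\{Y,R\}$ in both contexts, so it is recoverable by case (ii). We obtain
$$P(y\mid\mathrm{do}(x))=\sum_wP(w\mid x,R=0)\sum_{\rho,x'}P(R=\rho,x')\,P(y\mid R=\rho,x',w).$$
The first factor is learned in one context only, while the second is pooled over both.

## 8 Conclusion

Context-specific graphs support a complete theory of identification and transfer as long as no two context variables share a district. This includes the single endogenous context of [1], with arbitrary hidden confounding. Once two context variables share a district, an effect can be identifiable without having any formula in radicals. A method that is complete in general must therefore be able to solve polynomial equations.

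**Future work.** It would be useful to extend Theorem 4.2 to conditional effects and to find efficient estimators for its formulas. At width two we obtain non-solvability along a curve of distributions. We do not know whether it can occur generically at that width.

**Limitations.** The diagram is assumed known, the observed variables are finite, and the context variables are observed. We assume $P>0$, so restricted support of the observed variables, which separates the descriptive from the physical graph in [1], is not treated here.
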